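# A SHORT PROOF OF LOCAL CONVERGENCE OF THE SINGULAR PERTURBATION METHOD AT A NONDEGENERATE MINIMAX POINT

Claude

*Autonomous unpublished manuscript*

**1.** This note concerns the problem

$$\min_{x\in E_n}\max_{y\in E_m}F(x,y),\tag{1}$$

where $x$ and $y$ range over Euclidean spaces of dimensions $n$ and $m$. We write $z=(x,y)$ and use $|\cdot|$ for the Euclidean norm of a vector and the induced norm of a matrix. The standard sufficient conditions for $z_*=(x_*,y_*)$ to solve (1) locally are

$$F_x(z_*)=0,\qquad F_y(z_*)=0,\tag{2}$$

$$F_{yy}(z_*)\prec0,\qquad \bigl(F_{xx}-F_{xy}F_{yy}^{-1}F_{yx}\bigr)(z_*)\succ0.\tag{3}$$

To find such a point, Gračev and Evtušenko [1] proposed a slow descent in $x$ coupled with a fast ascent in $y$:

$$\dot x=-\varepsilon F_x(z),\qquad \dot y=F_y(z),\qquad z(0)=z_0,\tag{4}$$

or, with a step $\alpha$,

$$x_{s+1}=x_s-\varepsilon\alpha F_x(z_s),\qquad y_{s+1}=y_s+\alpha F_y(z_s),\qquad s=0,1,\dots\tag{5}$$

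We give an elementary proof of their main result, Theorem 1 of [1], together with a rate of convergence.

**Theorem.** *Suppose that $F$ is of class $C^2$ near $z_*$ and satisfies* (2) *and* (3). *Then one can choose a norm $\|\cdot\|$, an open ball $W$ about $z_*$ in this norm, and positive numbers $\mu,\bar\varepsilon,\bar\alpha$ with the following property. Whenever $z_0\in W$, $0<\varepsilon<\bar\varepsilon$ and $0<\alpha<\bar\alpha$, the solutions of* (4) *and* (5) *exist for all $t\ge0$ and $s\ge0$, remain in $W$, and tend to $z_*$. Moreover,*

$$\|z(t)-z_*\|\le e^{-\mu\varepsilon t}\|z_0-z_*\|,\qquad \|z_s-z_*\|\le(1-\mu\varepsilon\alpha)^s\|z_0-z_*\|.\tag{6}$$

In [1] the convergence is asserted with a reference to the singular perturbation theory of [2] and [3]. The theorem requires one neighborhood $W$ to serve for all small $\varepsilon$ and $\alpha$, although the rate of convergence vanishes with them.

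Later work follows two lines. In [4]–[6] the spectrum of the linearized system is located, and stability by the first approximation is then invoked. By itself, this gives a neighborhood only for each fixed choice of the parameters.

The second line uses composite Lyapunov functions [7]–[9] or contraction estimates [10], [11], built on the equilibrium $y(x)$ of the fast motion. To apply these to the theorem, one must first construct $y(x)$, establish its regularity, analyze the reduced problem $\min_x F(x,y(x))$, and keep the trajectory in the region where all this is valid. The result closest to ours is Theorem 1 of [11]. It bounds $|x_s-x_*|$ and $|y_s-y(x_s)|$, assuming a Lipschitz $y(x)$, contractive fast and reduced maps, and an invariant set. The Lyapunov function $F+\frac\beta2|F_y|^2$ of [12] does not contain $y(x)$; it is studied there for $C^3$ functions strongly concave in $y$ and for alternating steps.

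The proof below needs none of these constructions. We expand the gradient to first order at $z_*$ and check, by the triangle inequality, that a step of (5) decreases one fixed norm. The same inequality then settles (4).

Both ingredients of this norm are known. The substitution $v=y-Kx$ is the usual one for linear singularly perturbed systems [13]. Taking a weighted maximum over blocks goes back to block diagonal dominance [14] and to the Lyapunov form of the small-gain theorem [15]. Our observation is that, with a maximum, the linear substitution suffices for the nonlinear problem, uniformly in $\varepsilon$ and $\alpha$. We have not found this argument in the literature. It does not give the best value of $\bar\varepsilon$; for that question see [5] and [6].

**2.** We turn to the proof. Move the origin to $z_*$ and set

$$C=-F_{yy}(0),\quad B=F_{xy}(0),\quad K=C^{-1}B^\top,\quad S=F_{xx}(0)+BK,\quad v=y-Kx.$$

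By (3), the symmetric matrices $C$ and $S$ are positive definite. Let their eigenvalues lie in $[3\mu,L]$, where $\mu>0$. Choose $k>0$ with $|B|\le k\mu$, and define the norm

$$\|z\|=\max\{|x|,\ k|v|\}.$$

By (2) and the differentiability of the gradient at $0$,

$$F_x(z)=Sx+Bv+o(\|z\|),\qquad F_y(z)=-Cv+o(\|z\|).\tag{7}$$

Since $|Bv|\le\mu\|z\|$, there is a ball $W=\{\|z\|<r\}$ on which $F$ is of class $C^2$ and

$$|F_x-Sx|\le2\mu\|z\|,\qquad k|F_y+Cv|\le\mu\|z\|.\tag{8}$$

In particular, $|F_x|\le(L+2\mu)\|z\|$ on $W$. We can therefore fix $\bar\varepsilon\in(0,1]$ so small that

$$\bar\varepsilon k|KF_x|\le\mu\|z\|\quad\text{on }W.\tag{9}$$

Finally, put $\bar\alpha=1/L$.

Let $z\in W$, $0<\varepsilon<\bar\varepsilon$ and $0<\alpha<\bar\alpha$, and let $z'=T_\alpha z$ be the result of one step of (5). In the variables $x,v$ this step reads

$$\begin{aligned}
x'&=(I-\varepsilon\alpha S)x-\varepsilon\alpha(F_x-Sx),\\
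v'&=(I-\alpha C)v+\alpha(F_y+Cv)+\varepsilon\alpha KF_x.
\end{aligned}$$

The matrices $I-\varepsilon\alpha S$ and $I-\alpha C$ are symmetric, with eigenvalues in $[0,1-3\mu\varepsilon\alpha]$ and $[0,1-3\mu\alpha]$ respectively. Hence (8) and (9) give

$$\begin{aligned}
|x'|&\le(1-3\mu\varepsilon\alpha)\|z\|+2\mu\varepsilon\alpha\|z\|=(1-\mu\varepsilon\alpha)\|z\|,\\
k|v'|&\le(1-3\mu\alpha)\|z\|+2\mu\alpha\|z\|=(1-\mu\alpha)\|z\|.
\end{aligned}$$

Taking the larger of the two bounds, we obtain

$$\|T_\alpha z\|\le(1-\mu\varepsilon\alpha)\|z\|.\tag{10}$$

Thus $T_\alpha$ maps $W$ into itself, and the assertions about (5) follow by induction.

Now let $z(t)$ solve (4). As long as it lies in $W$, we have $z(t+h)=T_hz(t)+o(h)$ as $h\downarrow0$, so by (10)

$$\|z(t+h)\|\le(1-\mu\varepsilon h)\|z(t)\|+o(h).$$

The continuous function $e^{\mu\varepsilon t}\|z(t)\|$ therefore has nonpositive upper right derivative, and so does not increase. Consequently the solution cannot leave the compact set $\{\|z\|\le\|z_0\|\}\subset W$. It extends to all $t\ge0$ and satisfies (6). The theorem is proved. ∎

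**3.** The remainders in (7) do not depend on $\varepsilon$, whereas the slow variable contracts at a rate of order $\varepsilon$. The maximum reconciles these facts, because it compares each remainder only with the contraction in its own equation. A fixed quadratic form cannot in general take its place.

**Example.** Take $n=m=1$ and $F=\frac12(x^2-y^2)+x^2y$, so that $F_x=x+2xy$ and $F_y=x^2-y$. At the origin $S=C=1$ and $B=K=0$. The proof applies with

$$\|z\|=\max\{|x|,|y|\},\qquad \mu=\tfrac13,\qquad r=\tfrac16,\qquad \bar\varepsilon=\bar\alpha=1.$$

On the other hand, the derivative along (4) of a positive definite form $Q=ax^2+2bxy+cy^2$ is

$$\dot Q=2(bx+cy)(x^2-y)-2\varepsilon(ax+by)(x+2xy).$$

If $b\ne0$, the first term is positive at the points $(x,0)$ with $bx>0$. If $b=0$, it is positive at the points $(x,x^2/2)$ with $x\ne0$. Every neighborhood of the origin thus contains a point at which $\dot Q>0$ for all sufficiently small $\varepsilon$.

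The proof also covers, under the hypotheses of the theorem, the Newton variant in [1], where $F_y$ in (4) and (5) is replaced by $-F_{yy}^{-1}F_y$ and $\alpha=1$. By (7), the new right-hand side is $-v+o(\|z\|)$. We therefore keep $S$, $B$, $K$ and $v$, and repeat the argument with the identity matrix in place of $C$. The bound on $\alpha$ was used only through $\alpha|C|\le1$ and $\varepsilon\alpha|S|\le1$, so $\alpha=1$ is admissible once $\bar\varepsilon|S|\le1$. In continuous time the new right-hand side need only be continuous, and (6) holds for every solution starting in $W$.

## BIBLIOGRAPHY

1. N.I. Gračev and Ju.G. Evtušenko, Dokl. Akad. Nauk SSSR, 233 (1977), 277 = Soviet Math. Dokl., 18 (1977), 370.

2. A.N. Tihonov, Mat. Sb., 31 (73) (1952), 575. (Russian)

3. A.B. Vasil'eva and V.F. Butuzov, Asymptotic expansions of solutions of singularly perturbed equations, Nauka, Moscow, 1973. (Russian)

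4. C. Jin, P. Netrapalli and M.I. Jordan, What is local optimality in nonconvex-nonconcave minimax optimization?, arXiv:1902.00618.

5. T. Fiez and L.J. Ratliff, Gradient descent-ascent provably converges to strict local minmax equilibria with a finite timescale separation, arXiv:2009.14820.

6. H. Li, F. Farnia, S. Das and A. Jadbabaie, On convergence of gradient descent ascent: a tight local analysis, arXiv:2207.00957.

7. A. Saberi and H. Khalil, IEEE Trans. Automat. Control, 29 (1984), 542.

8. T. Lin, C. Jin and M.I. Jordan, On gradient descent ascent for nonconvex-concave minimax problems, arXiv:1906.00331.

9. T.T. Doan, Convergence rates of two-time-scale gradient descent-ascent dynamics for solving nonconvex min-max problems, arXiv:2112.09579.

10. L. Cothren, F. Bullo and E. Dall'Anese, Online feedback optimization and singular perturbation via contraction theory, arXiv:2310.07966.

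11. G. Carnevale, N. Bastianello, L. Schenato, G. Notarstefano and R. Carli, Timescale separation through the lens of operator theory, arXiv:2608.02443.

12. B. Ma, N. Xiao and J. Zhang, Line-search and adaptive step sizes for nonconvex-strongly-concave minimax optimization, arXiv:2601.10086.

13. P.V. Kokotović, H.K. Khalil and J. O'Reilly, Singular perturbation methods in control: analysis and design, Academic Press, London, 1986.

14. D.G. Feingold and R.S. Varga, Pacific J. Math., 12 (1962), 1241.

15. Z.-P. Jiang, I.M.Y. Mareels and Y. Wang, Automatica, 32 (1996), 1211.
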